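# How Bad Must the GAN Be? A Sharp Threshold for Semi-supervised Learning with Fixed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai et al. analyzed the $(K+1)$-class discriminator for a generator that equals the data distribution and for one that avoids it entirely. This leaves open 1) how close to the data a useful generator can be, and 2) how much is lost when it comes closer. We study both questions for the last linear layer on fixed features, with unlimited unlabeled and generated data.

Take $K$ equally likely classes that have densities and the geometry required by the complement generator theorem. Correct and confident classification is then possible at total variation distance $1-1/K$ from the data, and at no smaller distance. The threshold is attained, with one label per class, by a generator that almost always outputs real samples of a single class.

We also construct three-dimensional distributions of this kind on which every nearly optimal discriminator satisfies
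$$\text{accuracy}\le 1/K+\mathrm{TV}(\text{data},\text{generator})+o(1).$$
This holds for each generator chosen independently of the labels, with high probability over a random labeled set whose size grows subexponentially in the parameter of the construction. Supervised training on the same labels has accuracy $1-o(1)$.

## 1 Introduction

Semi-supervised learning tries to make up for scarce labels with plentiful unlabeled data. One method uses a generative adversarial network (GAN) [4]. A $K$-class classifier is given an extra "fake" class and is trained to assign generated samples to it [12, 14]. Salimans et al. [14] noticed that the generators with the best images did not yield the best classifiers.

Dai et al. [3] explained this with two results. When the generator is perfect, any optimal supervised classifier extends to an optimum of the $(K+1)$-class objective, so the objective guarantees no gain. When the generator fills the complement of the classes in feature space, a discriminator that meets certain convergence conditions is correct on every class. They concluded that the generator has to be bad.

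Two questions remain. First, is a bad generator really necessary? The negative result concerns discriminators of infinite capacity, and there it holds for every generator [9]. The positive result concerns the last linear layer on given features, and it comes with no lower bound in that model. Second, how bad is bad enough? The two generators lie at total variation (TV) distance $0$ and $1$ from the data, and neither result covers the distances in between.

In this work we answer both questions in the model of the positive result. The features are fixed, the last layer is trained, and the unlabeled and generated terms are exact expectations.

Suppose the classes have densities and the loss stays bounded. We show that the probability assigned to the true label can tend to $1$ only if the generator completely misses all classes but one (Proposition 1). Under the geometry of [3], this exception can be used in full. A generator that copies one class and adds a little complement mass forces correct classification from one label per class (Proposition 2). For equally likely classes, the distance $1$ of the complement generator can therefore be lowered to exactly $1-1/K$.

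Below the threshold, a good generator can destroy what the labels alone would teach. On an explicit family of distributions, the advantage over random guessing is at most the TV distance plus a vanishing term. For the probability of the true label, this holds for all generators and all labeled sets (Proposition 3). For ordinary accuracy, it holds with high probability for a growing, subexponential number of random labels and any generator chosen independently of them (Proposition 4). With fully labeled data, the first bound is best possible at every multiple of $1/K$ up to the threshold (Proposition 5).

## 2 Related Work

The closest work is [3], from which we take the setting and the segment argument in Lemma 3. Liu and Xiang [9] extend the negative result of [3] to arbitrary generators and dispute the need for a bad one. They prove correctness for imperfect generators, assuming that the optimal discriminator separates the data from suitably placed off-manifold samples. We make no assumption about the signs of the optimal logits. Proposition 4 shows that, with fixed features, correctness can fail even for a generator whose support includes the whole complement.

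Li et al. [7] argue informally that overlap between real and generated data puts the discriminator's two roles in conflict. Kumar et al. [6] give an intuitive gradient analysis in which realistic fakes harm a classifier of limited capacity. Good and bad generators are compared experimentally in [8]. Our results quantify the conflict and show that overlap with one entire class is harmless. We know of no earlier threshold for the generator, nor of an upper bound on accuracy in terms of its distance from the data.

Several ideas come from outside the GAN literature. Overlap is known to keep logistic regression weights finite [1], and the division of a solution into bounded and divergent parts appears in [5]. Convex losses can fail badly under label noise or small margins [2, 10], and overlapping fakes play a similar role here. In our setting, however, the labels are clean, the objective is in general not convex, and one distribution has to defeat all generators. Lemma 2 uses randomness to exclude ties, in the spirit of the isolation lemma [11], together with the ghost samples and uniform convergence of [15].

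## 3 Theoretical Analysis

Fix $K\ge2$ and a feature map, and identify each sample with its feature vector $x\in\mathbb R^d$. Class $k$ has probability $\rho_k>0$ and distribution $p_k$, and $p=\sum_k\rho_kp_k$. A *generator* is any distribution $p_G$ on $\mathbb R^d$ with finite mean. We write $\mathrm{TV}(p,p_G)=\sup_E|p(E)-p_G(E)|$. A feature map cannot increase this distance, so our lower bounds on it also hold in input space.

A *discriminator* $D$ consists of $K$ affine logits $g_k(x)=w_k^\top x+b_k$. The fake logit is $0$. Put
$$s(x)=\log\sum_{k=1}^K e^{g_k(x)},\qquad P_k(x)=e^{g_k(x)-s(x)},\qquad \varphi(z)=\log(1+e^z).$$
Given a labeled set $\mathcal L$, the objective of [3, 14] is to minimize $J=L+U$, where
$$L(D)=\mathbb E_{(x,y)\sim\mathcal L}\,[s(x)-g_y(x)],\qquad U(D)=\mathbb E_{p}\,\varphi(-s)+\mathbb E_{p_G}\,\varphi(s). \tag{1}$$
All three terms are nonnegative, and the constant logits $g_k=-\log K$ give
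$$\inf J\le\log(4K). \tag{2}$$
The infimum need not be attained. We therefore consider *minimizing sequences*, along which $J(D)\to\inf J$, and we omit the sequence index.

For a test point $(x,y)$, define the *accuracy* and the *soft accuracy* by
$$\mathrm{acc}(D)=\Pr\big[g_y(x)=\max_k g_k(x)\big],\qquad \mathrm{soft}(D)=\mathbb E\,P_y(x).$$
Ties count as correct, which only strengthens upper bounds on accuracy.

Fix a norm on affine functions. By compactness, every sequence of discriminators has a subsequence along which each logit either converges or *diverges with a direction* $\hat g_k$. The latter means that $\|g_k\|\to\infty$ and $g_k/\|g_k\|\to\hat g_k$. Such a logit tends to $+\infty$ where $\hat g_k>0$ and to $-\infty$ where $\hat g_k<0$. The set $\{\hat g_k=0\}$ has Lebesgue measure zero.

### 3.1 Overlapping Generator

We begin with a necessary condition that needs no geometric hypothesis.

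**Proposition 1.** *Suppose each $p_k$ has a density. Fix $p_G$, and suppose that some sequence of discriminators has bounded $U(D)$ and $\mathrm{soft}(D)\to1$. Then for every class $k$, with at most one exception, there is an open halfspace $H_k$ with $p_k(H_k)=1$ and $p_G(H_k)=0$. In particular,*
$$\mathrm{TV}(p,p_G)\ge1-\max_k\rho_k .$$

*Proof.* Pass to a subsequence as above along which also $P_k\to1$ holds $p_k$-almost everywhere, for every $k$. If two logits $g_j,g_k$ both converged, then $P_k\le 1/(1+e^{g_j-g_k})$ would have limit superior below $1$ at every point. So at most one logit converges.

Let $g_k$ diverge, and put $H_k=\{\hat g_k>0\}$. On $H_k$ we have $s\ge g_k\to\infty$. Since $U$ is bounded, Fatou's lemma gives $p_G(H_k)=0$.

At $p_k$-almost every point, $s-g_k\to0$. At those of these points where $\hat g_k<0$, it follows that $s\to-\infty$. Fatou's lemma now gives $p_k(\hat g_k<0)=0$, so $p_k(H_k)=1$. The set $H_k$ is neither empty nor all of $\mathbb R^d$, so it is a halfspace.

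The union of these halfspaces has $p_G$-mass $0$ and $p$-mass at least $1-\max_k\rho_k$. ∎

By (2), $U$ is eventually bounded along every minimizing sequence, whatever the labeled set. Hence no number of labels can compensate for a generator that overlaps two classes.

### 3.2 One-Class Generator

We now show that the exceptional class may be copied exactly.

**Assumption 1. Complement geometry.** There are a compact convex set $\mathcal B\subset\mathbb R^d$ with nonempty interior and affine functions $h_1,\dots,h_K$ such that the sets $F_k=\{x\in\mathcal B:h_k(x)>0\}$ are nonempty and have pairwise disjoint closures. Each $p_k$ has a density that is positive on $F_k$ and zero elsewhere. Labeled points of class $k$ lie in $F_k$.

Section 6.4 explains why this is the geometry of the complement generator theorem of [3]. Let
$$\mathcal B_0=\{x\in\mathcal B:\ h_k(x)<0\text{ for all }k\},$$
and let $u$ be the uniform distribution on $\mathcal B_0$. This is a complement generator.

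**Proposition 2.** *Under Assumption 1, fix a class $c$. There is $\alpha_0>0$, independent of the labeled set, such that for $0<\alpha<\alpha_0$ the generator*
$$p_G=(1-\alpha)\,p_c+\alpha\,u$$
*has the following properties.*

1. *$\mathrm{TV}(p,p_G)=1-\rho_c$.*
2. *Let $\mathcal L$ be any finite labeled set in which every class has share at least $\alpha$. Along every minimizing sequence of $J$, we have $P_k(x)\to1$ for every $k$ and every $x\in F_k$.*

The proof is in Section 6.1. Each omitted class needs a logit that grows without bound on it, and the complement mass prevents two classes from sharing one. This uses up $K-1$ logits. The last logit stays bounded, and it wins on class $c$ because all the others tend to $-\infty$ there.

Taking $c$ to be a largest class and combining the two propositions gives the threshold.

**Corollary 1.** *Under Assumption 1, let $\mathcal L$ be finite and contain every class. Among the generators for which every minimizing sequence has $\mathrm{soft}(D)\to1$, the least value of $\mathrm{TV}(p,p_G)$ is exactly $1-\max_k\rho_k$.*

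In the language of precision and recall [13], it is the generator's recall that must be poor. Its precision can be arbitrarily close to perfect.

## 4 Case Study on Multi-scale Data

Proposition 1 does not say how much is lost below the threshold. It also does not address ordinary accuracy, since a small multiple of a correct discriminator is still correct and has bounded loss. This section treats both points on one family of distributions.

**The data.** Let $\Delta=\{(v_1,v_2,1):v_1^2+v_2^2\le1\}\subset\mathbb R^3$, and put
$$h_k(x)=x_1\cos\tfrac{2\pi k}{K}+x_2\sin\tfrac{2\pi k}{K}-x_3\cos\tfrac{\pi}{2K},\qquad C_k=\{v\in\Delta:h_k(v)>0\}.$$
The caps $C_k$ have disjoint closures and a common area $a>0$ that depends only on $K$. For $T\ge3$, define the distribution $\mathcal P_T$ as follows. Draw $y$ uniformly from $\{1,\dots,K\}$, draw $v$ uniformly from $C_y$, independently draw a *scale* $t$ uniformly from $[0,T]$, and set
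$$x=e^{-t}v .$$
Assumption 1 holds with $\mathcal B=\{e^{-t}v:0\le t\le T,\ v\in\Delta\}$.

Given $\theta>0$, call $g(x)=w^\top x+b$ *flat at scale $t$* if $|w|e^{-t}<\theta$, where $|w|$ is the Euclidean norm. In that case $|g(x)-b|<2\theta$ at every point of scale $t$, and $g$ is flat at every larger $t$. The next lemma says that a logit of moderate size is almost always flat.

**Lemma 1.** *For every affine $g$ and every class $k$, under $\mathcal P_T$,*
$$\Pr\big[\,|g(x)|\le2T\text{ and }g\text{ is not flat at }t\ \big|\ y=k\big]\le\zeta:=\frac{8/a+\log(1+4T^2/\theta)}{T}.$$

*Proof.* We may assume $w\ne0$. Consider the event $|w^\top v|\le|w|/T$. If $|(w_1,w_2)|\ge|w|/2$, it confines $v$ to a strip of width at most $4/T$, so it has probability at most $8/(aT)$. Otherwise $|w^\top v|\ge\frac{\sqrt3-1}{2}|w|>|w|/3$ on $\Delta$, and the event is empty.

Now fix $v$ outside this event and let $z=e^{-t}|w^\top v|$. If $g$ is not flat at $t$, then $z>\theta/T$. The condition $|g(x)|\le2T$ confines $z$ to an interval of length $4T$. Together these confine $\log z$, and hence $t$, to an interval of length at most $\log(1+4T^2/\theta)$. ∎

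**Soft accuracy.** The generator enters through one inequality. Since $\varphi(z)\ge\max(z,0)$, Markov's inequality gives $p(s<-T)+p_G(s>T)\le U(D)/T$. Therefore
$$p(|s|>T)\le\mathrm{TV}(p,p_G)+U(D)/T. \tag{3}$$

**Proposition 3.** *There is a constant $A_K$, depending only on $K$, such that on $\mathcal P_T$ every generator and every discriminator satisfy*
$$\mathrm{soft}(D)\le\frac1K+\mathrm{TV}(p,p_G)+\frac{U(D)+A_K\log T}{T}.$$

*Proof.* Take $\theta=1/T$. Suppose $|s(x)|\le T$. Then $g_y(x)\le T$, so either $|g_y(x)|\le2T$ or $P_y(x)\le e^{-T}$. By (3) and Lemma 1,
$$\mathrm{soft}(D)\le\mathrm{TV}(p,p_G)+\frac{U(D)}T+e^{-T}+\zeta+\mathbb E\big[P_y(x)\,\mathbf 1\{g_y\text{ is flat at }t\}\big].$$
Condition on $t$, and let $S$ index the logits that are flat at $t$. For $k\in S$ and any $x$ of scale $t$,
$$P_k(x)\le e^{4\theta}\,\frac{e^{b_k}}{\sum_{l\in S}e^{b_l}}.$$
The label is uniform and independent of $t$, so the last expectation is at most $e^{4\theta}/K$. Finally, $e^{-T}+\zeta+(e^{4/T}-1)/K\le A_K(\log T)/T$ for a suitable $A_K$. ∎

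By (2), the error term is $O_K(\log T/T)$ for nearly optimal discriminators. This holds for any labeled set, even if the generator depends on it. It remains true after adding weight decay on the $w_k$, or the conditional entropy penalty of [3]. Both are nonnegative and are bounded in terms of $K$ at the constant discriminator.

**Accuracy with random labels.** Bounded loss alone cannot limit ordinary accuracy, so we now use optimality. Let $m=m(T)$ satisfy
$$m\to\infty\quad\text{and}\quad\log m=o(T)\qquad\text{as }T\to\infty. \tag{4}$$
Let $\mathcal L$ consist of $m$ independent draws from $\mathcal P_T$. Call $D$ *near-optimal* if $J(D)<\inf J+m^{-3}$.

**Proposition 4.** *Assume (4) and fix $\eta\in(0,1)$. For all sufficiently large $T$, the following holds for every generator $p_G$ fixed before $\mathcal L$ is drawn. With probability at least $1-\eta$ over $\mathcal L$, every near-optimal discriminator satisfies*
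$$\mathrm{acc}(D)\le\frac1K+\mathrm{TV}(p,p_G)+\eta .$$

Two flat logits can distinguish their classes only if their biases almost coincide. We show that random labels make this unlikely. Set
$$\theta=m^{-3},\qquad \beta=\eta/2,\qquad t_0=(1-\beta)T,\qquad J_0=\log(4K)+1.$$
By (4), $\zeta\to0$. Call $D$ *tied on* $j\ne k$ if $g_j$ and $g_k$ are flat at $t_0$ and $|b_j-b_k|<4\theta$.

**Lemma 2.** *In the setting of Proposition 4, fix $j\ne k$. The probability that some near-optimal discriminator is tied on $j,k$ tends to $0$ as $T\to\infty$, uniformly in $p_G$.*

The proof is in Section 6.2.

*Proof of Proposition 4.* By Lemma 2 and a union bound, for large $T$, with probability at least $1-\eta$ no near-optimal $D$ is tied on any pair. On this event, take a near-optimal $D$. By (2), $U(D)\le J_0$.

At a correctly classified point, $s-\log K\le g_y\le s$. If also $|s|\le T$ and $T\ge\log K$, then $|g_y|\le2T$. By (3) and Lemma 1,
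$$\mathrm{acc}(D)\le\mathrm{TV}(p,p_G)+\frac{J_0}T+\zeta+\beta+\Pr[\text{correct},\ t\le t_0,\ g_y\text{ is flat at }t].$$
Fix $t\le t_0$. The logits that are flat at $t$ are flat at $t_0$, so their biases differ pairwise by at least $4\theta$. Among them, only the one with the largest bias can be maximal at a point of scale $t$. The last probability is therefore at most $1/K$. For large $T$ we have $J_0/T+\zeta\le\eta/2$. ∎

The labels themselves suffice on $\mathcal P_T$. The logits $Rh_k$ with $R\to\infty$ show that $\inf L=0$, and any $D$ with $L(D)<m^{-3}$ classifies all $m$ labeled points correctly. By the uniform convergence theorem stated in Section 6.2, with probability $1-o(1)$ all such $D$ have accuracy $1-o(1)$. Adding the GAN terms with a perfect generator lowers this to at most $1/K+o(1)$.

Covering the complement does not repair the damage. The generator $(1-\alpha)p+\alpha u$ covers it, yet gives accuracy at most $1/K+\alpha+o(1)$.

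**Tightness.** Apply Proposition 2 with $\alpha<\min(\alpha_0,1/m)$. Its generator does not depend on the labels, and it gives $\mathrm{acc}(D)\to1$ whenever every class is labeled. By Proposition 4, no fixed distance below $1-1/K$ allows this on all the $\mathcal P_T$. So, for equally likely classes and label-independent generators, $1-1/K$ is also the exact worst-case threshold for ordinary accuracy.

For soft accuracy, the bound is also attained at intermediate distances.

**Proposition 5.** *Under Assumption 1, let the classes be equally likely, and let $L$ be the expectation over the full labeled distribution. For $j\in\{0,\dots,K-1\}$, let $p_G$ be the distribution of $x$ given $y>j$. Then $\mathrm{TV}(p,p_G)=j/K$, and every minimizing sequence satisfies*
$$\liminf\,\mathrm{soft}(D)\ge\frac1K+\frac jK .$$

The proof is in Section 6.3. Together, Propositions 3 and 5 determine the fully labeled case at each distance $\delta=j/K$. The best generator within distance $\delta$ guarantees soft accuracy exactly $1/K+\delta$, in the infimum over these data distributions.

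## 5 Conclusions

For a linear last layer on fixed features with the complement geometry, confident classification does require a bad generator. It may copy one class, and it must miss all the others. With $K$ equally likely classes, the complement generator can thus be improved from distance $1$ to $1-1/K$ and no further. On multi-scale data, the advantage over chance is asymptotically at most the generator's distance from the data.

These results have limits. They do not describe the joint training of features. The linear bound is a worst-case statement, and feature norms in $\mathcal P_T$ vary by a factor of order $e^T$. For ordinary accuracy, we have not treated generators tailored to the labeled set. Below the threshold, we prove tightness only for soft accuracy, with full labels, at multiples of $1/K$.

## 6 Appendix

### 6.1 Proof of Proposition 2

**Geometry.** By convexity, $\overline F_k=\{x\in\mathcal B:h_k(x)\ge0\}$. Hence $\mathcal B_0=\mathcal B\setminus\bigcup_k\overline F_k$, which is nonempty because $\mathcal B$ is connected. Every nonempty relatively open subset of $\mathcal B$ has positive volume. In particular, $u$ is well defined.

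Use the norm $\|g\|=\max_{\mathcal B}|g|$ and rescale so that $\|h_k\|=1$. By compactness there is $\gamma>0$ with $h_k\le-4\gamma$ on $\overline F_i$ for all $i\ne k$.

**Lemma 3.** *Let $g$ be affine, nonpositive on $\mathcal B_0$, and positive somewhere on $F_k$. Then $g<0$ on $\overline F_i$ for every $i\ne k$. If also $g\ge0$ on $F_k$, then $g$ is a positive multiple of $h_k$.*

*Proof.* Suppose $g(x)>0$ and $g(x')\ge0$, with $x\in F_k$ and $x'\in\overline F_i$. The segment $[x,x']$ is connected and meets two of the disjoint closed sets $\overline F_l$. So it contains a point of $\mathcal B_0$. This point is not $x'$, so $g$ is positive there, a contradiction.

For the second claim, each point of $\mathcal B\cap\{h_k=0\}$ is a limit of points of $F_k$. It is also a limit of points of $\mathcal B_0$, as one sees by moving toward any point of $\mathcal B_0$. Hence $g$ vanishes on $\mathcal B\cap\{h_k=0\}$. Since $h_k$ takes both signs on $\mathcal B$, the hyperplane $\{h_k=0\}$ meets the interior of $\mathcal B$. So $g$ vanishes on the whole hyperplane, and the claim follows. ∎

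**Rewriting the objective.** Take $c=1$ and $0<\alpha\le1-\rho_1$. The pointwise minimum of the densities $p$ and $p_G$ is $\rho_1p_1$, which proves part 1.

The function $\rho_1\varphi(-z)+(1-\alpha)\varphi(z)$ attains its minimum $\mu\le2$ at $z_\alpha=\log\frac{\rho_1}{1-\alpha}\le0$. Let $\psi$ be this function minus $\mu$. Then $\psi$ is nonnegative and $1$-Lipschitz, and $\psi(z)\ge\rho_1|z|-2$. Define
$$W(D)=\sum_{k\ge2}\rho_k\,\mathbb E_{p_k}\varphi(-s),\qquad V(g)=\mathbb E_{p_1}\psi(g)+\alpha\,\mathbb E_u\varphi(g).$$
Then
$$Q(D):=J(D)-\mu=L(D)+W(D)+V(s).$$

For an affine $g$, consider the logits $(g,Rh_2,\dots,Rh_K)$ as $R\to\infty$. Both $L$ and $W$ tend to $0$, and $s\to g$ boundedly on $F_1\cup\mathcal B_0$. Hence
$$\inf Q\le V(g)\quad\text{for every affine }g. \tag{5}$$
The constant $g=z_\alpha$ gives $\inf Q\le\alpha\log2<\alpha$.

Call $(\alpha,\mathcal L,D)$ *admissible* if every class has share at least $\alpha$ in $\mathcal L$ and $Q(D)\le\alpha$. All terms of $Q$ are nonnegative, so an admissible triple satisfies:

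- (i) $\mathbb E_u\max(g_k,0)\le\mathbb E_u\varphi(s)\le1$ for every $k$;
- (ii) $\mathbb E_{p_1}|s|\le3/\rho_1$;
- (iii) $W(D)\le\alpha$;
- (iv) every class $k$ has a labeled point at which $s-g_k\le1$.

**Lemma 4.** *Along any sequence of admissible triples with $\alpha\to0$, the logit $g_1$ stays bounded, and each $g_k$ with $k\ge2$ diverges with direction $h_k$.*

*Proof.* It suffices to show that every such sequence has a subsequence with these properties. So assume that each logit converges or diverges with a direction. By (i), every direction is nonpositive on $\mathcal B_0$.

Fix $k\ge2$. At a point where all directions are negative, $s$ stays bounded above. By (iii) and Fatou's lemma, such points form a $p_k$-null set. So at almost every point of $F_k$, some direction is positive. Choose an index $j(k)$ whose direction is positive somewhere on $F_k$. By Lemma 3, the indices $j(2),\dots,j(K)$ are distinct, and
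$$g_{j(k)}\to-\infty\quad\text{uniformly on }\overline F_i\text{ for }i\ne k. \tag{6}$$

Let $j(1)$ be the remaining index. If $g_{j(1)}$ diverged, then (6) would give $|s|\to\infty$ almost everywhere on $F_1$. This contradicts (ii) by Fatou's lemma, so $g_{j(1)}$ converges.

For $k\ge2$, the only direction that can be positive on $F_k$ is now $\hat g_{j(k)}$. It is therefore positive almost everywhere on $F_k$, and Lemma 3 gives $\hat g_{j(k)}=h_k$.

Finally, suppose that $i=j(k)\ne k$ for some $k\ge2$. By (6), $g_i\to-\infty$ uniformly on $F_i$, while $s\ge g_{j(1)}$ stays bounded below. This contradicts (iv) for class $i$. So $j(k)=k$ for all $k\ge2$, and $j(1)=1$. ∎

**From small $\alpha$ to exact correctness.** Write $R_k=\|g_k\|$. By Lemma 4, there are $C>0$ and $\alpha_0\in(0,1-\rho_1]$ such that $\|g_1\|\le C$ for every admissible triple with $\alpha<\alpha_0$. Otherwise we could choose triples with $\alpha\to0$ and $\|g_1\|\to\infty$. Put
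$$c_k=\frac{\rho_k\,p_k(h_k<\gamma)}{2Ke^C}>0.$$
By Lemma 4 again, we can decrease $\alpha_0$ so that these triples also satisfy
$$\|g_k-R_kh_k\|\le\gamma R_k\quad\text{and}\quad c_ke^{\gamma R_k}\ge2e^C\qquad(k\ge2). \tag{7}$$

Consider such a triple. For $k\ge2$ and $i\ne k$, (7) gives $g_k\le-3\gamma R_k$ on $F_i$. On $F_k\cap\{h_k<\gamma\}$ it gives $g_k\le2\gamma R_k$, and so $s\le2\gamma R_k+C+\log K$ there. Since $\varphi(-z)\ge e^{-z}/2$ for $z\ge0$,
$$W(D)\ge\sum_{k\ge2}c_ke^{-2\gamma R_k}. \tag{8}$$
On $F_1$, (7) and (8) yield
$$0\le s-g_1\le e^C\sum_{k\ge2}e^{-3\gamma R_k}\le\tfrac12W(D).$$
Because $\psi$ is $1$-Lipschitz and $s\ge g_1$ everywhere, $V(s)\ge V(g_1)-W(D)/2$. With (5), this gives
$$Q(D)\ge\inf Q+\tfrac12W(D). \tag{9}$$

Now fix $\alpha<\alpha_0$ and $\mathcal L$ as in the proposition, and take a minimizing sequence. It is eventually admissible because $\inf Q<\alpha$. By (9), $W(D)\to0$. By (8), $R_k\to\infty$ for every $k\ge2$.

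Any limit point of $g_k/R_k$ is nonpositive on $\mathcal B_0$, by (i). It is nonnegative on $F_k$ by Fatou's lemma, because $W(D)\to0$ and the other logits are at most $C$ there. Having norm $1$, it is positive somewhere on $F_k$, so it equals $h_k$ by Lemma 3.

Thus at each $x\in F_k$ with $k\ge2$, we have $g_k(x)\to\infty$ while the other logits are at most $C$. At each $x\in F_1$, we have $g_1(x)\ge-C$ while the other logits tend to $-\infty$. This proves part 2. ∎

### 6.2 Proof of Lemma 2

We use the following theorem of [15]. For each integer $\nu$ there is a sequence $\epsilon_m\to0$ with this property. Take any distribution and any (suitably measurable) family of sets of VC dimension at most $\nu$. With probability at least $1-\epsilon_m$ over $m$ independent draws, every set in the family has empirical frequency within $\epsilon_m$ of its probability.

We apply it only to Boolean combinations of $O_K(1)$ halfspaces in $\mathbb R^3$ and conditions on the label. Their VC dimension is bounded in terms of $K$.

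Call a labeled set *tied* if it has a near-optimal discriminator that is tied on $j,k$. The defining inequalities are strict and $J$ is continuous, so there is then such a discriminator with rational parameters. Let $D(\mathcal L)$ be the first one in a fixed enumeration. We will show that redrawing a few labels is unlikely to turn one tied set into another.

**Step 1: few points are exposed to a logit that is not flat.** Let
$$Z=\{(x,y):y\in\{j,k\},\ t\ge t_0\},$$
which has probability $2\beta/K$. For a discriminator $D$, define
$$X(D)=\{(x,y)\in Z:\text{ some }g_l\text{ is not flat at }t\text{ and has }g_l(x)>b_j-2T\},$$
$$Y(D)=\{(x,y)\in Z:\ \max_l g_l(x)>b_j+2T\}.$$
Since $e^{-t}=x_3$, these sets have the form described above. Lemma 1, applied to each $g_l-b_j$, gives
$$\Pr[X(D)]\le\Pr[Y(D)]+K\zeta.$$

Suppose $\mathcal L$ is tied and $D=D(\mathcal L)$. On $Z$ we have $g_y<b_j+6\theta$. For large $T$, each labeled point in $Y(D)$ therefore has loss $s-g_y\ge T$. Since $L(D)\le J_0$, the frequency of $Y(D)$ in $\mathcal L$ is at most $J_0/T$.

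Consequently, if uniform convergence holds for $\mathcal L$ and for a second sample, then the frequency of $X(D(\mathcal L))$ in each of them is at most
$$\kappa:=J_0/T+K\zeta+2\epsilon_m .$$
By (4), $\kappa\to0$.

**Step 2: resampling.** Form $\mathcal L''$ from $\mathcal L$ as follows. For each point in $Z$, keep its scale, redraw $y$ uniformly from $\{j,k\}$, and redraw $v$ uniformly from $C_y$. Leave the other points unchanged. Then $\mathcal L''$ has the same law as $\mathcal L$.

Fix an integer $r$, and take $T$ large enough that $m\ge r$. Let $I$ be an independent, uniformly random set of $r$ indices. Let $\mathcal L'$ agree with $\mathcal L''$ on $I$ and with $\mathcal L$ elsewhere.

Condition on $I$, on all scales, on which indices have their point in $Z$, and on the points whose index is outside $I$ or which lie outside $Z$. Given this information, $\mathcal L$ and $\mathcal L'$ are independent and identically distributed. Jensen's inequality therefore gives
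$$\Pr[\mathcal L\text{ is tied}]^2\le\Pr[\mathcal L\text{ and }\mathcal L'\text{ are both tied}]. \tag{10}$$

Say that $\mathcal L$ is *exposed* if it is tied and, for some $i\in I$, the $i$-th point of $\mathcal L$ or of $\mathcal L'$ lies in $X(D(\mathcal L))$. Define the same event for $\mathcal L'$ using $D(\mathcal L')$. Since $I$ is independent of $(\mathcal L,\mathcal L'')$, Step 1 shows that $\mathcal L$ is exposed with probability at most $2\epsilon_m+2r\kappa$. By symmetry, the same bound holds for $\mathcal L'$.

Write $(x_i,y_i)$ and $(x_i',y_i')$ for the points of $\mathcal L$ and $\mathcal L'$, and let
$$N=\sum_{i\in I}\big(\mathbf 1\{y_i=j\}-\mathbf 1\{y_i'=j\}\big).$$
This is a sum of $r$ independent symmetric variables with values in $\{-1,0,1\}$, each nonzero with probability $\beta/K$. Its law does not depend on $T$ or $p_G$. By the central limit theorem, $\Pr[N=0]\to0$ as $r\to\infty$.

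**Step 3: if both sets are tied and neither is exposed, then $N=0$.** By (4), we may assume $Ke^{1-2T}\le\theta$ and $m>116$. Let $J$ and $J'$ be the objectives for $\mathcal L$ and $\mathcal L'$. They share the term $U$, because the generator does not depend on the labels.

Let $D$ be either $D(\mathcal L)$ or $D(\mathcal L')$. For $|\tau|\le1$, let $D_\tau$ be obtained by adding $\tau$ to $b_j$, and call its biases $b_l^\tau$.

Take $i\in I$ whose point lies in $Z$. Let $S$ index the logits that are flat at its scale, so that $j,k\in S$. Put $s_0=\log\sum_{l\in S}e^{b_l^\tau}$. At both $x_i$ and $x_i'$, every logit outside $S$ is at most $b_j-2T\le s_0+1-2T$. At both points, $D_\tau$ therefore satisfies
$$s_0-2\theta\le s\le s_0+2\theta+Ke^{1-2T}\le s_0+3\theta.$$
The logit of the label is within $2\theta$ of its bias at each point, and $|b_j-b_k|<4\theta$. Hence the loss of $D_\tau$ at $(x_i',y_i')$, minus its loss at $(x_i,y_i)$, is within $5\theta+4\theta+4\theta=13\theta$ of
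$$\tau\big(\mathbf 1\{y_i=j\}-\mathbf 1\{y_i'=j\}\big).$$
All other points are unchanged. Averaging over the $m$ points gives
$$\big|J'(D_\tau)-J(D_\tau)-N\tau/m\big|\le13\theta. \tag{11}$$

From now on let $D=D(\mathcal L)$ and $D'=D(\mathcal L')$. Near-optimality and (11) with $\tau=0$ give
$$J(D)\le J(D')+\theta\le J'(D')+14\theta\le\inf J'+15\theta. \tag{12}$$

As functions of $b_j$, both $s$ and $\varphi(s)$ have second derivative in $[0,\frac14]$. Also $\varphi(-s)=\varphi(s)-s$. So each of the three integrands in (1) has second derivative at most $\frac14$, and
$$J(D_\tau)+J(D_{-\tau})\le2J(D)+\tau^2.$$
Since $J(D_{-\tau})\ge J(D)-\theta$, we obtain $J(D_\tau)\le J(D)+\theta+\tau^2$.

If $N\ne0$, take $\tau=-\operatorname{sign}(N)/(2m)$. The last inequality, (11) and (12) give
$$J'(D_\tau)\le\inf J'+29\theta+\frac1{4m^2}-\frac1{2m^2}<\inf J',$$
because $\theta=m^{-3}$ and $m>116$. This is impossible, so $N=0$.

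**Conclusion.** Steps 2 and 3, with (10), give
$$\Pr[\mathcal L\text{ is tied}]^2\le\Pr[N=0]+4\epsilon_m+4r\kappa .$$
The right side does not depend on $p_G$. Let $T\to\infty$, and then let $r\to\infty$. ∎

### 6.3 Proof of Proposition 5

The classes are disjoint, so $\mathrm{TV}(p,p_G)=j/K$. Put $n=K-j$. Using $\varphi(-s)=\varphi(s)-s$, write $J=J_1+J_2$, where
$$J_1=\frac1K\sum_{k\le j}\mathbb E_{p_k}[\varphi(s)-g_k],\qquad J_2=\frac1K\sum_{k>j}\mathbb E_{p_k}[\varphi(s)-g_k]+\mathbb E_{p_G}\varphi(s).$$

Given $D$, replace $g_k$ by $Rh_k$ for every $k\le j$, and let $R\to\infty$. By dominated convergence, $J_1$ tends to $0$, and $J_2$ tends to its value with these logits deleted from $s$. That value is at most $J_2(D)$. Hence $\inf J\le J_2(D)$ for every $D$, and so $J_1\to0$ along every minimizing sequence. Since $1-P_k\le s-g_k\le\varphi(s)-g_k$, it follows that $\mathbb E_{p_k}P_k\to1$ for each $k\le j$.

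Next, let $\mu$ be the minimum of $\frac nK\varphi(-z)+\varphi(z)$, attained at $z_*$. For every $D$,
$$J\ge J_2=\frac nK\,\mathbb E[-\log P_y\mid y>j]+\mathbb E_{p_G}\Big[\frac nK\varphi(-s)+\varphi(s)\Big]\ge\frac nK\,\mathbb E[-\log P_y\mid y>j]+\mu .$$
Taking $g_k=z_*-\log n$ for $k>j$, and $g_k=Rh_k$ with $R\to\infty$ for $k\le j$, shows that $\inf J\le\frac nK\log n+\mu$. Along a minimizing sequence, therefore,
$$\limsup\,\mathbb E[-\log P_y\mid y>j]\le\log n .$$
By Jensen's inequality, $\liminf\mathbb E[P_y\mid y>j]\ge1/n$. Altogether,
$$\liminf\,\mathrm{soft}(D)\ge\frac jK+\frac nK\cdot\frac1n=\frac{j+1}K. \qquad ∎$$

### 6.4 On Assumption 1

We take the density thresholds of [3] to be zero, which is their ideal case, and we read their margin condition as disjointness of the closures of the $F_k$. The form $F_k=\mathcal B\cap\{h_k>0\}$ is then forced by their convergence conditions.

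Indeed, with unlimited unlabeled and generated data, these conditions provide a discriminator with three properties:

- All logits are nonpositive on $\mathcal B\setminus\bigcup_kF_k$.
- Some logit is positive at each point of $\bigcup_kF_k$.
- A labeled point of each class is classified correctly.

The logit $g_k$ is then positive at the labeled point of $F_k$. By the segment argument of Lemma 3, it is positive nowhere on any other class. So the positive logit at each point of $F_k$ must be $g_k$, and $F_k=\mathcal B\cap\{g_k>0\}$. We may take $h_k=g_k$.
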